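# The order of a differential constraint and the Lagrange multiplier rule in non-convex vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector optimization problems with one smooth, strongly convex pointwise constraint on $Lu$, where $L$ is a homogeneous differential operator with constant coefficients and $u=0$ is strictly feasible. The objective is a cone-convex integral plus a possibly non-convex term with a regular derivative. In the periodic setting we prove that, for every first-order system $L$, the Lagrange multiplier of each scalarization is a unique integrable function. The same holds on Lipschitz domains with zero boundary values for a class of operators containing the gradient, the curl and the symmetric gradient. For periodic problems with an elliptic operator on scalar functions we obtain a complete classification: integrable multipliers exist for all admissible data if and only if the operator has order at most one after removal of a common factor. Otherwise they can fail to exist for $C^\infty$ data. This decides when Donato's assumption $S'_V$ holds for such operators.

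*Keywords:* Lagrange multiplier rule; vector optimization; ordering cone with empty interior; differential constraints

*2020 Mathematics subject classification:* Primary 49K27; Secondary 90C29, 35J88

## 1. Introduction

Let $n\ge2$ and let $\Omega$ be either the torus $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$ or a bounded Lipschitz domain. A domain is rescaled so that its closure lies inside a period cube, and fields on it are extended by zero to $\mathbb T^n$. Let $L=p(\partial)$, where $p$ is an $N\times m$ matrix of real homogeneous polynomials of degree $k\ge1$, and let $L^*$ be its formal adjoint. We take $v=Lu$ as the unknown. Thus $X$ is the space of bounded fields in the $L^2$-closure of $\{Lu: u\in C_c^\infty(\Omega;\mathbb R^m)\}$, with the norm of $L^\infty$.

Let $Y$ be a Banach space ordered by a closed, convex and pointed cone $C_Y$ with non-empty interior, and let $C_Y^*$ be the dual cone. We put $g(v)=G(\cdot,v(\cdot))$ and study the problem

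$$\text{minimize } f(v)=\int_\Omega\Psi(x,v(x))\,dx+J(v)\quad\text{over } K=\{v\in X: g(v)\le0\}.\tag{1.1}$$

A point $\bar v\in K$ is *weakly minimal* if $f(\bar v)-f(v)\notin\operatorname{int}C_Y$ for all $v\in K$.

**Definition 1.1.** The data are *admissible* at $\bar v$ if the following hold.

(a) $G\in C^2(\mathbb T^n\times\mathbb R^N)$, the Hessian $G_{zz}(x,z)$ is everywhere positive definite, and $G(x,0)<0$.

(b) $\Psi\in C^2(\mathbb T^n\times\mathbb R^N;Y)$ is $C_Y$-convex in $z$. It may be zero.

(c) $J:X\to Y$ is Fréchet differentiable at $\bar v$, and for each $t\in C_Y^*$ there is $F\in L^2(\Omega)\cap H^2_{\rm loc}(\Omega)$ with $t(J'(\bar v)w)=\int_\Omega F\cdot w$ for all $w\in X$.

No convexity is required of $J$. For instance, if $L$ is elliptic of order one, elliptic regularity gives (c) for $J(Lu)=\int_\Omega H(x,u)\,dx$ with any $H$ of class $C^2$. Here $u$ has zero boundary values, or zero mean on the torus.

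**Definition 1.2.** Let $t\in C_Y^*\setminus\{0\}$. A *generalized multiplier* for $t$ at $\bar v$ is a non-negative $\Lambda\in L^\infty(\Omega)^*$ such that

$$t(f'(\bar v)w)+\langle\Lambda,G_z(\cdot,\bar v)\cdot w\rangle=0\quad\forall w\in X,\qquad\langle\Lambda,g(\bar v)\rangle=0.\tag{1.2}$$

It is an *integrable multiplier* if $\Lambda=\lambda\,dx$ with $\lambda\in L^1(\Omega)$.

Generalized multipliers always exist, but they are only finitely additive measures. To obtain functions one must give the constraint space a weaker norm, and then its ordering cone has empty interior. Assumption S [7, 10] and its variant [16] were designed for this situation. Donato [11] extended them to vector problems with a non-convex objective, by means of assumption $S'_V$. Since that assumption is equivalent to the multiplier rule, one still has to decide which constraints satisfy it. Our aim is to do so for differential constraints.

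Most earlier results concern the gradient of a scalar function. They include Brezis's multiplier in elastic–plastic torsion [5], the measure multipliers of [12], and the $L^p$ estimates of [2, 8]. For general first-order systems, Rodrigues and Santos [17, §2.3] obtain generalized multipliers and observe that nothing more is known outside the scalar gradient case. Azevedo and Santos [3] remark that the available estimates seem not to extend to the curl or to other operators. The multipliers for incompressible thick flows in [18] are again finitely additive. On the negative side, see [13] for the failure of constraint qualifications in perfect plasticity.

We prove two theorems.

- Theorem 3.1 gives existence and uniqueness of an integrable multiplier for admissible data and *every* first-order system on the torus, without ellipticity or a rank condition. On Lipschitz domains it covers the gradient of vector-valued maps, the curl and the symmetric gradient, which are the three operators listed in [17].
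- Theorem 4.1 shows that, for *every* scalar elliptic operator of reduced order at least two, some periodic problem with $C^\infty$ data has no integrable multiplier. The reduced order is the order left after removing the common factor of the components.

Together they give the classification in corollary 4.2.

The work closest to theorem 3.1 is that of Beck, Bulíček, Málek and Süli [4]. They obtain integrable fluxes for the gradient and the symmetric gradient, under smooth, strictly monotone laws with asymptotically radial structure. Our constraint is a hard one, and it has no radial structure. Like them we use renormalization, which goes back to DiPerna and Lions [9], but we apply it directly to a finitely additive multiplier. The quotient regularization in §3 is the one used for continuity equations in [1, §8.1]. The construction in §4 uses the classical progressing wave expansion.

## 2. Preliminaries and definitions

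**Lemma 2.1.** *If $\bar v$ is weakly minimal and the data are admissible, then some $t\in C_Y^*\setminus\{0\}$ has a generalized multiplier.*

*Proof.* Since $K$ is convex, $f'(\bar v)(K-\bar v)$ is convex and does not meet $-\operatorname{int}C_Y$. By separation, $\bar v$ minimizes $t\circ f'(\bar v)$ over $K$ for some $t\in C_Y^*\setminus\{0\}$. The map $g:X\to L^\infty(\Omega)$ is convex and differentiable, and $-g(0)$ is interior to the positive cone. The multiplier theorem for convex programs [15, §8.3] gives (1.2). □

Let $Z_*$ be the space $L^\infty(\Omega)$ with its usual order and the norm

$$\|z\|_*=\sup\Big\{\int_\Omega\lambda|z| : \lambda\ge0,\ \int_\Omega\lambda\log^2(e+\lambda)\le1\Big\}.$$

We have $\|1_E\|_*\to0$ as $|E|\to0$. Hence the positive cone of $Z_*$ has empty interior, and every element of $Z_*^*$ is an integrable function. Every function in $L\log^2L$ belongs to $Z_*^*$.

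**Definition 2.2** ([11]). *Assumption $S'_V$* holds at $\bar v$ in $Z_*$ if the contingent cone at the origin to

$$\hat M=\{(f'(\bar v)(w-\bar v)+y,\ g(\bar v)+g'(\bar v)(w-\bar v)+z): w\in X\setminus K,\ y\in C_Y,\ z\ge0\}\subset Y\times Z_*$$

does not meet $-\operatorname{int}C_Y\times\{0\}$.

By [11, theorem 3.3], if $K$ is convex and $S'_V$ holds at a weakly minimal point, then (1.2) holds with some $t\in C_Y^*\setminus\{0\}$ and some non-negative $\Lambda\in Z_*^*$. Conversely, such a pair $(t,\Lambda)$ is non-negative on $\hat M$ and negative on $-\operatorname{int}C_Y\times\{0\}$, so $S'_V$ holds.

On the torus, $X$ consists of the bounded fields with $\hat v(\xi)\in p(\xi)\mathbb C^m$ for all $\xi\in\mathbb Z^n$. In particular, it is invariant under convolutions.

**Definition 2.3.** Let $k=1$. The pair $(\Omega,L)$ is *regular* in each of the following cases:

(a) $\Omega=\mathbb T^n$ and $L$ is arbitrary;

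(b) $\Omega$ is a domain and $ML=-\Delta$ for some homogeneous first-order operator $M=q(\partial)$;

(c) $\Omega$ is a domain and $L$ is the exterior derivative on forms of some degree, for example the curl.

Case (b) contains the gradient, with $M=-\operatorname{div}$, and the symmetric gradient, with $Mv=-2\operatorname{div}v+\nabla\operatorname{tr}v$. In case (c) we put $M=L^*$. In both cases

$$LMv=-\Delta v\quad\forall v\in X.\tag{2.1}$$

**Lemma 2.4.** *Let $(\Omega,L)$ be regular. Every $w\in K$ is the almost everywhere limit of a bounded sequence $w_j=Lu_j$, with $u_j\in C_c^\infty(\Omega)$ and $\limsup_j\sup_xG(x,w_j(x))\le0$.*

*Proof.* On the torus take a subsequence of the Fejér means of $w$ and use Jensen's inequality.

On a domain, $w=Lu$ with $u\in W_0^{1,r}(\Omega)$ and $r>n$, so $u$ is continuous on $\mathbb T^n$. In case (b) this follows from ellipticity. In case (c) it follows from [6, theorem 1.1]: for $1<r<\infty$, the closed $L^r$ forms supported in $\overline\Omega$ are the direct sum of $dW_0^{1,r}$ and a finite-dimensional space independent of $r$.

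Choose a finite smooth partition of unity $\{\chi_i\}$ adapted to the boundary charts. Choose non-negative mollifiers $\varphi_{i,\delta}$ supported in $B(0,\delta)$ and shifted inwards, so that $u^\delta=\sum_i\chi_i(u*\varphi_{i,\delta})$ belongs to $C_c^\infty(\Omega)$. Then

$$Lu^\delta=\sum_i\chi_i\,(w*\varphi_{i,\delta})+\sum_ip(\nabla\chi_i)(u*\varphi_{i,\delta}-u).$$

The second sum tends uniformly to zero. The first tends to $w$ in $L^2$, and at each $x$ it is an average of values of $w$ on $B(x,\delta)$. The convexity of $G$ gives the claim along a subsequence. □

Since $K$ absorbs $X$, every element of $X$ is a bounded almost everywhere limit of fields $Lu_j$ with $u_j\in C_c^\infty(\Omega)$.

**Definition 2.5.** Let $m=1$. We call $L$ *elliptic* if $p(\xi)\ne0$ for all real $\xi\neq0$. Its *reduced order* is $k$ minus the degree of the greatest common divisor of the components of $p$.

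In §4 we use the theorems of Borel and Cauchy–Kovalevskaya, and Holmgren's theorem in the following form [14, theorem 8.6.5]. Let a distribution solve a homogeneous linear equation with analytic coefficients. If it vanishes on one side of a non-characteristic $C^1$ hypersurface, then it vanishes near that hypersurface.

## 3. Lagrange multiplier rule for first-order systems

**Theorem 3.1.** *Let $k=1$, let $(\Omega,L)$ be regular, and let $\bar v$ be a weakly minimal solution of (1.1) with admissible data. Then some $t\in C_Y^*\setminus\{0\}$ has an integrable multiplier. More precisely, suppose that $t$ has a generalized multiplier $\Lambda$.*

*(i) There is exactly one integrable multiplier $\lambda$ for $t$, and $\Lambda$ agrees with $\lambda\,dx$ on continuous functions.*

*(ii) If $\Omega=\mathbb T^n$ and the rank of $p(\xi)$ is constant for real $\xi\ne0$, then $\lambda\in L\log^2L$. Hence assumption $S'_V$ holds at $\bar v$ in $Z_*$.*

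By lemma 2.1 it suffices to prove (i) and (ii). Fix $t$ and $\Lambda$, and write

$$v=\bar v,\qquad\psi=t\circ\Psi,\qquad b=\psi_z(\cdot,v),\qquad a=b+F,\qquad\nu=G_z(\cdot,v).$$

Then (1.2) reads

$$\langle\Lambda,\nu\cdot w\rangle+\int_\Omega a\cdot w=0\quad\forall w\in X.\tag{3.1}$$

Since $g(v)\le0$ and $\langle\Lambda,g(v)\rangle=0$, we have $\langle\Lambda,\phi\,g(v)\rangle=0$ for every bounded $\phi$. By convexity,

$$\nu\cdot v\ge g(v)+c_0,\qquad c_0=-\max_x G(x,0)>0.\tag{3.2}$$

Below, $0<\varepsilon\le1$, and the positive constants $c,C$ do not depend on $\varepsilon$. Put

$$\rho(h)=\frac{e^{-|h|}}{|S^{n-1}|\,|h|^{n-1}},\qquad\rho_\varepsilon=\varepsilon^{-n}\rho(\cdot/\varepsilon),\qquad v_\varepsilon=v*\rho_\varepsilon,$$

$$\omega_\varepsilon(x)=\int_{\mathbb R^n}\rho_\varepsilon(h)|v(x+h)-v(x)|^2\,dh.$$

The first step shows that $v$ has one derivative with respect to the multiplier.

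**Lemma 3.2.** *Let $\chi\equiv1$ if $\Omega=\mathbb T^n$, and let $0\le\chi\in C_c^\infty(\Omega)$ otherwise. Then $\langle\Lambda,\chi^2\omega_\varepsilon\rangle\le C\varepsilon^2$. Moreover, $a\in H^1_{\rm loc}(\Omega)$.*

*Proof.* Set

$$A=\langle\Lambda,\chi^2\omega_\varepsilon\rangle,\qquad B=\iint\rho_\varepsilon(h)\chi(x)^2|b(x+h)-b(x)|^2\,dx\,dh.$$

Feasibility, Taylor's formula and the strong convexity of $G$ give

$$0\ge G(x+h,v(x+h))\ge g(v)(x)+G_x(x,v(x))\cdot h+\nu(x)\cdot(v(x+h)-v(x))+c|v(x+h)-v(x)|^2-C|h|^2.$$

Integrate against the even kernel $\rho_\varepsilon$, multiply by $\chi^2$ and apply $\Lambda$. This gives

$$\langle\Lambda,\chi^2\nu\cdot(v-v_\varepsilon)\rangle\ge cA-C\varepsilon^2.\tag{3.3}$$

Since $\psi$ is $C^2$ and convex in $z$, for $z,z'$ in a bounded set we have

$$\psi(x,z')-\psi(x,z)-\psi_z(x,z)\cdot(z'-z)\ge c|\psi_z(x,z')-\psi_z(x,z)|^2.$$

Take $z=v(x)$ and $z'=v(x+h)$, and integrate against $\chi(x)^2\rho_\varepsilon(h)$. With $\tilde\psi=\chi^2\psi$, the first two terms contribute

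$$\iint\rho_\varepsilon(h)\big(\tilde\psi(x-h,v(x))-\tilde\psi(x,v(x))\big)\,dx\,dh=O(\varepsilon^2).$$

Also $\int\chi^2F\cdot(v-v_\varepsilon)=O(\varepsilon^2)$, because $\chi^2F\in H^2$. Therefore

$$\int\chi^2a\cdot(v-v_\varepsilon)\ge cB-C\varepsilon^2.\tag{3.4}$$

On the torus we take $w=v-v_\varepsilon$ in (3.1) and obtain $A+B\le C\varepsilon^2$.

On a domain we need a potential for $v-v_\varepsilon$. The field $\varepsilon\rho_\varepsilon(h)h/|h|$ has divergence $\delta_0-\rho_\varepsilon$, and it equals $-\nabla\Gamma$ for an integrable radial function $\Gamma$. Put $U=M(\Gamma*v)$. By (2.1), $LU=v-v_\varepsilon$. Since the kernel of $U$ is odd,

$$U(x)=-\varepsilon\int\rho_\varepsilon(h)\,q(h/|h|)\,(v(x-h)-v(x))\,dh,\qquad|U|\le C\varepsilon\,\omega_\varepsilon^{1/2}.$$

The field

$$w=L(\chi^2U)=\chi^2(v-v_\varepsilon)+R,\qquad R=2\chi\,p(\nabla\chi)U,$$

belongs to $X$, and $|\langle\Lambda,\nu\cdot R\rangle|\le C\varepsilon A^{1/2}$. Moving the odd kernel onto $\tilde a=2\chi\,p(\nabla\chi)^Ta$, we also get

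$$\Big|\int a\cdot R\Big|\le C\varepsilon\int\rho_\varepsilon(h)\,\|\tilde a(\cdot+h)-\tilde a\|_{L^1}\,dh\le C\varepsilon B^{1/2}+C\varepsilon^2.$$

Now (3.1), (3.3) and (3.4) again give $A+B\le C\varepsilon^2$.

Finally, the bound on $B$ implies $\int\rho_\varepsilon(h)\|(\chi b)(\cdot+h)-\chi b\|_{L^2}^2\,dh\le C\varepsilon^2$. By Plancherel's theorem and Fatou's lemma, $\chi b\in H^1$. □

*Proof of theorem 3.1.* If $\Lambda=0$, only uniqueness needs proof, and this is step 4. So let $\Lambda\ne0$.

*Step 1: regularization of the multiplier.* Let $\zeta(h)$ be the multiple of $\exp(-2\sqrt{1+|h|^2})$ with integral one, so that $\zeta\le C\rho$. Let $\zeta_\varepsilon$ be the periodization of $\varepsilon^{-n}\zeta(\cdot/\varepsilon)$. It is smooth and satisfies

$$0<\zeta_\varepsilon\le C\varepsilon^{-n},\qquad|\nabla\zeta_\varepsilon|\le2\varepsilon^{-1}\zeta_\varepsilon.$$

For bounded $\phi$ define the smooth functions on $\mathbb T^n$

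$$[\phi](x)=\langle\Lambda,\zeta_\varepsilon(x-\cdot)\,\phi\rangle,\qquad\sigma=[1]>0,\qquad\eta=[\nu]/\sigma.$$

In an expression such as $[\nu-\eta(x)](x)$, the value $\eta(x)$ is treated as a constant. For each $x$, the map $\phi\mapsto[\phi](x)/\sigma(x)$ is a positive linear functional of mass one. So the Cauchy–Schwarz inequality holds for it, and the mean minimizes the mean square deviation. Integration in $x$ commutes with $\Lambda$, because the integrands below are Bochner integrable in $L^\infty$. In particular, $\int\sigma=\langle\Lambda,1\rangle$.

Let $Q\subset\Omega$ be compact; from now on constants may depend on $Q$. Apply lemma 3.2 with $\chi=1$ near $Q$. The tails of $\zeta_\varepsilon$ are exponentially small, and $\nu$ is a Lipschitz function of $(x,v)$. Hence

$$\int_Q\big[|v-v(x)|^2+|\nu-\nu(x)|^2\big](x)\,dx\le C\varepsilon^2.\tag{3.5}$$

We have $\sigma\,\partial_i\eta(x)=\langle\Lambda,\partial_i\zeta_\varepsilon(x-\cdot)(\nu-\eta(x))\rangle$. Therefore

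$$\int_Q\sigma|\nabla\eta|^2\le\frac{C}{\varepsilon^2}\int_Q[|\nu-\eta(x)|^2](x)\,dx\le\frac{C}{\varepsilon^2}\int_Q[|\nu-\nu(x)|^2](x)\,dx\le C.\tag{3.6}$$

Let $T$ be the vector measure $\varphi\mapsto\langle\Lambda,\nu\cdot\varphi\rangle$ on continuous fields, so that $\sigma\eta=T*\zeta_\varepsilon$. By (3.1) and lemma 3.2, $L^*T=-L^*a\in L^2_{\rm loc}(\Omega)$. Hence

$$r:=L^*(\sigma\eta)\quad\text{satisfies}\quad\|r\|_{L^2(Q)}\le C.\tag{3.7}$$

*Step 2: renormalization.* Let $\vartheta\ge0$ be smooth and non-decreasing. Since $L$ has order one, the chain rule gives

$$L^*(\sigma\vartheta(\sigma)\eta)=(\vartheta(\sigma)+\sigma\vartheta'(\sigma))\,r-\sigma^2\vartheta'(\sigma)\,L^*\eta.$$

Let $u$ be bounded and supported in $Q$, with $w=Lu$ bounded. By (3.2),

$$\sigma\eta\cdot w(x)=[\nu\cdot w(x)](x)\ge c_0\sigma-C_0\,[|v-w(x)|](x),\qquad C_0=\|\nu\|_\infty.$$

Testing the previous identity with $u$, we obtain

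$$\begin{aligned}c_0\int_{\mathbb T^n}\sigma\vartheta(\sigma)\le{}&C_0\,\|\vartheta(\sigma)\|_\infty\int_{\mathbb T^n}[|v-w(x)|](x)\,dx\\&+C\|u\|_\infty\int_Q\Big((\vartheta(\sigma)+\sigma\vartheta'(\sigma))|r|+\sigma^2\vartheta'(\sigma)|\nabla\eta|\Big).\end{aligned}\tag{3.8}$$

*Step 3: existence.* Let $w_j=Lu_j$ approximate $v$ as in lemma 2.4. Strong convexity gives

$$c|w_j-v|^2\le g(w_j)-g(v)-\nu\cdot(w_j-v).$$

By (3.1) and dominated convergence,

$$c\,\langle\Lambda,|w_j-v|^2\rangle\le o(1)+\int a\cdot(w_j-v)\longrightarrow0.\tag{3.9}$$

For $i\ge1$ let $\vartheta_i(s)=\log(1+s)/(i+\log(1+s))$. Then

$$\vartheta_i\le\min\{1,\log(1+s)/i\},\qquad s\vartheta_i'\le1/i,\qquad\vartheta_i\ge\tfrac12\ \text{ for } s\ge e^i.$$

Use (3.8) with $\vartheta_i$ and $u_j$. By (3.6), (3.7) and the continuity of $w_j$,

$$\frac{c_0}{2}\limsup_{\varepsilon\to0}\int_{\{\sigma>e^i\}}\sigma\le C_0\,\langle\Lambda,|v-w_j|\rangle+\frac{C_j}{i}.$$

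Letting $i\to\infty$ and then $j\to\infty$, we see that the left-hand side tends to zero as $i\to\infty$.

Let $\mu$ be the Radon measure obtained by restricting $\Lambda$ to continuous functions, so that $\sigma=\mu*\zeta_\varepsilon$. For continuous $\varphi$ with $0\le\varphi\le1$,

$$\int\varphi\,d\mu\le e^i\int\varphi\,dx+\limsup_{\varepsilon\to0}\int_{\{\sigma>e^i\}}\sigma.$$

Thus $\mu=\lambda\,dx$ with $0\le\lambda\in L^1(\Omega)$.

If $\Theta(x,z)$ is locally Lipschitz, then (3.9) gives

$$\langle\Lambda,\Theta(\cdot,v)\rangle=\lim_j\langle\Lambda,\Theta(\cdot,w_j)\rangle=\lim_j\int\lambda\,\Theta(\cdot,w_j)=\int\lambda\,\Theta(\cdot,v).$$

Taking $\Theta=G$ yields $\int\lambda g(v)=0$. Taking $\Theta=G_z\cdot Lu$ with $u\in C_c^\infty(\Omega)$ yields $\int(\lambda\nu+a)\cdot Lu=0$. By lemma 2.4 this equation extends to all of $X$. So $\lambda$ is an integrable multiplier.

*Step 4: uniqueness.* Let $\lambda_1,\lambda_2$ be integrable multipliers for $t$. Put $\lambda=(\lambda_1+\lambda_2)/2$, which we may assume is not zero, and write $\lambda_1-\lambda_2=\alpha\lambda$ with $|\alpha|\le2$. Apply step 1 to $\Lambda=\lambda\,dx$. Since $L^*(\alpha\lambda\nu)=0$ in $\Omega$, we have $L^*[\alpha\nu]\to0$ uniformly on $Q$.

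Put $\bar\alpha=[\alpha]/\sigma$ and consider the covariance

$$\Xi(x)=[\alpha\nu](x)-[\alpha](x)\eta(x)=[(\alpha-\bar\alpha(x))(\nu-\eta(x))](x).$$

When the last expression is differentiated, the terms containing $\nabla\bar\alpha$ or $\nabla\eta$ vanish, because the other factor has mean zero. By (3.6),

$$\begin{aligned}\int_Q|\nabla\Xi|&\le\frac C\varepsilon\Big(\int_Q[|\nu-\eta(x)|^2]\Big)^{1/2}\Big(\int_Q[|\alpha-\bar\alpha(x)|^2]\Big)^{1/2}\\&\le C\Big(\iint\zeta_\varepsilon(x-y)\lambda(y)|\alpha(y)-\alpha(x)|^2\,dx\,dy\Big)^{1/2}\longrightarrow0.\end{aligned}$$

Hence $L^*([\alpha]\eta)\to0$ in $L^1(Q)$. Using once more that $L$ has order one,

$$L^*(|[\alpha]|\,\eta)=\operatorname{sgn}([\alpha])\,L^*([\alpha]\eta)\quad\text{almost everywhere}.$$

Moreover, $[\alpha]\to\alpha\lambda$ and $\sigma(\eta-\nu)\to0$ in $L^1$, while $|[\alpha]|\le2\sigma$. In the limit, $L^*(|\alpha|\lambda\nu)=0$ in $\Omega$. Testing with $u_j$ and letting $j\to\infty$ gives $\int|\alpha|\lambda\,\nu\cdot v=0$. By (3.2), $\nu\cdot v\ge c_0$ where $\lambda>0$. Thus $\lambda_1=\lambda_2$.

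*Step 5: proof of (ii).* The Moore–Penrose inverse $p(\xi)^+$ is smooth and homogeneous of degree $-1$. So $\hat u(\xi)=-ip(\xi)^+\hat v(\xi)$ defines a function $u$ with $Lu=v$ that lies in $W^{1,s}$ for all finite $s$. In particular, $u$ is bounded.

Use (3.8) with this $u$, with $Q=\mathbb T^n$ and with $\vartheta(s)=\log^2(e+s)$. By (3.5) and the bound $\sigma\le C\varepsilon^{-n}$, the first term on the right is $O(\varepsilon\log^2(e/\varepsilon))$. The term containing $r$ is bounded, since $\log^4(e+s)\le C(1+s)$. By (3.6) and the Cauchy–Schwarz inequality, we conclude that

$$\int\sigma\log^2(e+\sigma)\le C+C\Big(\int\sigma\log^2(e+\sigma)\Big)^{1/2}.$$

Fatou's lemma gives $\lambda\in L\log^2L$. Thus $\lambda\in Z_*^*$, and $S'_V$ follows. □

## 4. Scalar operators of higher order

We now show that the restriction on the order is necessary, even for the simplest constraint and objective.

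**Theorem 4.1.** *Let $\Omega=\mathbb T^n$, let $m=1$, and let $L$ be elliptic of reduced order at least two. There are $C^\infty$ functions $\gamma>0$, $\Phi$ and $\bar v$ such that $\bar v$ is the unique solution of*

$$\min\Big\{\int_\Omega\big(\tfrac12|v|^2-\Phi\cdot v\big)\,dx : v\in X,\ |v|^2-\gamma^2\le0\Big\},\tag{4.1}$$

*and $\bar v$ has no integrable multiplier. If $n=2$ and the components of $p$ are coprime, the same is true on every bounded Lipschitz domain.*

**Corollary 4.2.** *Let $\Omega=\mathbb T^n$, let $m=1$, and let $L$ be elliptic. The following are equivalent.*

*(a) The reduced order of $L$ is at most one.*

*(b) Assumption $S'_V$ holds in $Z_*$ at every weakly minimal solution of (1.1) with admissible data.*

*(c) Every such solution has an integrable multiplier.*

*Proof.* Let $\tilde p$ be $p$ divided by the greatest common divisor of its components. This divisor has no real zeros other than the origin. If $\deg\tilde p\ge1$, then $L$ and $\tilde p(\partial)$ define the same space $X$. If $\tilde p$ is constant, $X$ is the space defined by the first-order system $\tilde p\operatorname{div}$, which has constant rank. So (a) implies (b) by theorem 3.1. Donato's theorem, recalled in §2, shows that (b) implies (c). By theorem 4.1, (c) implies (a). □

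The proof of theorem 4.1 starts in the plane. We look for a field $\nu$ for which the equation of the multiplier has a characteristic curve, while the nearby parallel curves are non-characteristic.

Let $\Sigma$ be an analytic curve, parametrized by arc length $s\in I$, where $I$ is an open interval or a circle. Let $y$ be the signed distance from $\Sigma$, let $\tau$ be the unit tangent, and put $e=\nabla y=e(s)$. On a thin collar $\mathcal U=\{|y|<y_0\}$, an analytic field $\nu$ defines the scalar operator

$$P\mu=(-1)^kL^*(\mu\nu)=\sum_{j=0}^k\partial_y^j\,(P_j\mu).$$

Here $P_j$ is a differential operator in $s$, of order at most $k-j$, with analytic coefficients. In particular, $P_k=\nu\cdot p(e)$. We write $D=P_{k-1}|_{y=0}$ and $B(s)=|p(e(s))|^2$.

**Lemma 4.3.** *Let $n=2$, $m=1$ and $k\ge2$, and let the components of $p$ be coprime. In any disc there are a collar $\mathcal U$ and analytic functions $\bar u$, $\nu\ne0$ and $\beta>0$ on $\mathcal U$, with $L\bar u=\beta\nu$, such that:*

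*(i) $P_k=yB$, and $B>0$;*

*(ii) some $\ell_{-1}\in C_c^\infty(I)$ satisfies $\ell_{-1}\ge0$, $D\ell_{-1}=0$ and $P(\ell_{-1}\delta(y))\ne0$;*

*(iii) for each $j\ge1$, the operator $D+jB$ is surjective on the smooth functions supported in $\operatorname{supp}\ell_{-1}$.*

*Proof.* Coprimality implies that $p(\xi)\ne0$ for $\xi\ne0$, so $B>0$. It also implies that $S=\operatorname{span}p(\mathbb R^2)$ has dimension at least two.

*Case 1: for some orthonormal basis $(\tau,e)$, the vectors $p(e)$ and $\partial_\tau p(e)$ do not span $S$.*

Take for $\Sigma$ a segment with direction $\tau$, and write $L=\sum_jc_j\partial_s^{k-j}\partial_y^j$. The vectors $c_j$ span $S$, and $c_k=p(e)$, $c_{k-1}=\partial_\tau p(e)$. Choose $\nu_0\in S\setminus\{0\}$ orthogonal to $c_k$ and $c_{k-1}$.

There is a homogeneous polynomial $u_0$ of degree $k$ with $Lu_0=\nu_0$. Put

$$\bar u=u_0+\frac{y^{k+1}}{(k+1)!},\qquad\nu=L\bar u=\nu_0+y\,p(e),\qquad\beta=1.$$

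Then (i) holds and $D=0$, so (iii) holds. For any non-zero $\ell_{-1}\ge0$ with compact support,

$$P(\ell_{-1}\delta)=\sum_j(\nu_0\cdot c_j)\,\ell_{-1}^{(k-j)}(s)\,\delta^{(j)}(y)\ne0.$$

This proves (ii).

*Case 2: these two vectors span $S$ for every orthonormal basis.*

Then $\dim S=2$. We identify $S$ isometrically with $\mathbb R^2$, so that $p=(p_1,p_2)$ with $p_1,p_2$ coprime, and we write $\perp$ for the rotation by a right angle.

Let $\Sigma$ be an analytic Jordan curve on which no non-zero polynomial vanishes identically. A small copy of $\theta\mapsto(\cos\theta,\exp(\sin\theta))$ will do. Put

$$\nu=p(e)^\perp+y\,p(e),\qquad W(s)=p(e)^\perp\cdot\partial_\tau p(e).$$

Then (i) holds, and $W$ never vanishes.

To compute $D$, let $e'=\kappa\tau$ and $w=\varphi(s)y^{k-1}/(k-1)!$. On $\Sigma$ we have $\nabla^2y=\kappa\,\tau\otimes\tau$, and the Leibniz rule gives

$$Lw=\varphi'\,\partial_\tau p(e)+\tfrac12\kappa\varphi\,\partial_\tau^2p(e).$$

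Euler's identity gives $W'=\kappa\,p(e)^\perp\cdot\partial_\tau^2p(e)$. Thus $\nu\cdot Lw=W\varphi'+\frac12W'\varphi$ on $\Sigma$. Now $P(\ell\delta)$ equals $(D\ell)\delta^{(k-1)}$ plus terms with fewer derivatives of $\delta$. Pairing it with $w$ shows that

$$D\ell=W\ell'+\tfrac12W'\ell.$$

So $\ell_{-1}=|W|^{-1/2}$ solves $D\ell_{-1}=0$. Since $D$ is skew-symmetric, the equation $(D+jB)\ell=0$ has no non-zero periodic solution for $j\ge1$. The Fredholm alternative gives (iii).

To finish the proof of (ii), we show that

$$L^*(\pi\nu)\ne0\quad\text{for every non-zero measure }\pi\text{ on }\Sigma.\tag{4.2}$$

Suppose that $T=\pi\nu$ satisfies $L^*T=0$ on $\mathbb T^2$. Then $\hat T(\xi)$ is a multiple of $p(\xi)^\perp$ for $\xi\ne0$. Hence $T=T_0+p(\partial)^\perp\phi$, with $T_0$ constant and $\hat\phi(\xi)=O(|\xi|^{-k})$. Because $k\ge2$, we have $\phi\in H^{3/4}(\mathbb T^2)$.

Away from $\Sigma$, both $p_1(\partial)\phi$ and $p_2(\partial)\phi$ are constant. Two coprime binary forms of degree $k$ generate all forms of degree $2k$, so $\phi$ is locally a polynomial away from $\Sigma$. Outside $\Sigma$ it is a periodic polynomial, hence a constant. A piecewise smooth function in $H^{3/4}$ has no jump, so the polynomial inside $\Sigma$ takes this constant value on $\Sigma$. By the choice of $\Sigma$, the function $\phi$ is constant. Then $T=T_0$, and $T=0$ because it is supported on $\Sigma$. This proves (4.2).

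It remains to find $\bar u$. By (4.2), the functions $\nu\cdot Lw|_\Sigma$, with $w$ a trigonometric polynomial, are dense in $C(\Sigma)$. Choose $w$ with $\nu\cdot Lw>0$ on $\Sigma$.

The curve $\Sigma$ is non-characteristic for the equation $\nu^\perp\cdot L\bar u=0$. By the Cauchy–Kovalevskaya theorem this equation has an analytic solution near $\Sigma$ with $\bar u-w=O(y^k)$. Then $L\bar u=\beta\nu$ with $\beta$ analytic. On $\Sigma$ the vector $L\bar u-Lw$ is parallel to $p(e)$, so $\beta|\nu|^2=\nu\cdot Lw>0$ there. After decreasing $y_0$, we have $\beta>0$ on $\mathcal U$. □

*Proof of theorem 4.1.* As in the proof of corollary 4.2, we may assume that the components of $p$ are coprime and that $k\ge2$. In steps 1–3 we take $n=2$ and use lemma 4.3.

*Step 1: a singular measure with a smooth image.* Let $h_j=y_+^j/j!$ for $j\ge0$, and define $h_{j-1}=h_j'$ for $j\le0$. Then $h_{-1}=\delta$ and $yh_j=(j+1)h_{j+1}$. By (i), for $j\ge-1$,

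$$P(\ell(s)h_j)\sim\big((D+(j+1)B)\ell\big)\,h_{j+1-k}+\sum_{i>j+1-k}(D_{ij}\ell)\,h_i.$$

Here the $D_{ij}$ are differential operators in $s$, and $\sim$ means that the remainder after sufficiently many terms is as smooth as we wish.

By (ii) and (iii), we can choose $\ell_0,\ell_1,\dots$ successively, all supported in $\operatorname{supp}\ell_{-1}$, so that every coefficient in the expansion of $P(\sum_{j\ge-1}\ell_jh_j)$ vanishes. By Borel's theorem there is $\ell\in C_c^\infty(\mathcal U)$ with $\partial_y^j\ell(s,0)=\ell_j(s)$ for all $j\ge0$. Choose $\ell^+\in C_c^\infty(\mathcal U)$ with $\ell^+\ge|\ell|$. Then

$$\mu=\ell_{-1}\delta(y)+\ell\,1_{\{y>0\}}+\ell^+$$

is a non-negative measure with compact support $E\subset\mathcal U$, and $L^*(\mu\nu)$ is of class $C^\infty$.

*Step 2: the data.* Multiply $\bar u$ by a function in $C_c^\infty(\mathcal U)$ that equals one near $E$, and put $\bar v=L\bar u$. Choose a smooth function $\theta\ge0$ that vanishes exactly on $E$. Then

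$$\gamma=(|\bar v|^2+\theta)^{1/2}$$

is smooth and positive, and $\{|\bar v|=\gamma\}=E$. By ellipticity there is a smooth periodic field $\Phi_0$ with $L^*\Phi_0=L^*(\mu\nu)$. Put $\Phi=\bar v+\Phi_0$.

Let $w$ be feasible, and let $w_\varepsilon$ and $\gamma_\varepsilon$ be standard mollifications of $w$ and $\gamma$. Since $|w_\varepsilon|\le\gamma_\varepsilon$, and $\nu=\bar v/\beta$ on $E$,

$$\int\Phi_0\cdot w=\lim_{\varepsilon\to0}\int\frac{\bar v\cdot w_\varepsilon}{\beta}\,d\mu\le\int\frac{\gamma^2}{\beta}\,d\mu=\int\Phi_0\cdot\bar v.$$

Thus $\int(\bar v-\Phi)\cdot(w-\bar v)\ge0$. By strict convexity, $\bar v$ is the unique solution of (4.1).

*Step 3: no integrable multiplier exists.* Suppose that $\lambda$ is one, with $t=1$. Then $\lambda=0$ outside $E$, and $L^*(2\lambda\bar v)=L^*\Phi_0$ in $\mathcal U$. So the measure $\pi=\mu-2\beta\lambda\,dx$ has compact support in $\mathcal U$ and solves $P\pi=0$.

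By (i), every curve $\{y=c\}$ with $c\ne0$ is non-characteristic for $P$. Apply Holmgren's theorem at the points of $\operatorname{supp}\pi$ where $y$ is largest and smallest. It shows that $\pi$ is supported on $\Sigma$. Since $\pi-\ell_{-1}\delta$ is an integrable function, we get $\pi=\ell_{-1}\delta$. This contradicts (ii).

The collar can be placed in any disc, and $\bar u\in C_c^\infty(\mathcal U)$. Hence steps 2 and 3 are also valid on any planar Lipschitz domain.

*Step 4: higher dimensions.* By coprimality, the complex zero set $\mathcal Z$ of $p$ has dimension at most $n-2$. Consider the pairs $(\xi,\xi')\in\mathbb C^{2n}$ for which some non-trivial combination of $\xi$ and $\xi'$ lies in $\mathcal Z$. They form an algebraic set of dimension at most $1+n+(n-2)<2n$. So some pair $\xi,\xi'\in\mathbb Z^n$ lies outside this set.

These two vectors are independent, and $p^\flat(j,j')=p(j\xi+j'\xi')$ has coprime components of degree $k$. Take the planar example for $p^\flat$ and compose $\gamma$, $\Phi$ and $\bar v$ with the surjective homomorphism

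$$\Pi:\mathbb T^n\to\mathbb T^2,\qquad\Pi(x)=(\xi\cdot x,\xi'\cdot x).$$

Composition with $\Pi$ maps the planar space $X$ into $X$. Averaging over the fibres of $\Pi$ maps $X$ into the planar space and, by Jensen's inequality, preserves feasibility. So the variational inequality of step 2 holds for $\bar v\circ\Pi$. Finally, the fibre average of an integrable multiplier would be an integrable multiplier for the planar problem, which step 3 excludes. □

**Remark 4.4.** On the torus, the rule therefore holds for $\nabla u$ and $\nabla\Delta u$, and it fails for $\nabla^ku$ for every $k\ge2$.

Equality constraints, which the framework of [11] allows, can raise the order. Theorem 3.1 applies to a bound on the symmetric gradient. If we add $\operatorname{div}u=0$ on a simply connected planar domain, this becomes a bound on a second-order operator applied to the stream function. Its components are multiples of $\partial_1\partial_2$ and $\partial_1^2-\partial_2^2$, so theorem 4.1 applies instead.

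**Remark 4.5.** The bound $\gamma$ in theorem 4.1 is not constant. We do not classify higher-order systems with $m>1$. We also do not know whether theorem 3.1 holds on bounded domains for first-order operators outside definition 2.3.
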